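# Dynamic Compressive Summarization with Any Monotone Submodular Function: A Tight Trade-off for Short Summaries and Trees of Fixed Height

Claude

*Autonomous unpublished manuscript*

## Abstract

An extractive summary with a given number of sentences can be kept within a constant factor of optimal, under insertions and deletions, with polylogarithmically many objective evaluations per update. We show that *compressive summarization*, formulated as the submodular tree knapsack problem, has no such algorithm, and we determine what is possible instead.

Let the document tree have fixed height $h$, at most $n$ vertices and positive integer lengths, and let $L$ be the length limit. An oblivious adversary inserts and deletes leaves. For $\log\log n/\log n\le\varepsilon\le1$, we give a randomized algorithm that uses $n^{\varepsilon}(L\log n)^{O(1)}$ amortized value queries and, at each time, holds an $\Omega(\varepsilon^{1-1/h})$-approximation with constant probability. It accepts any monotone submodular objective. We also prove unconditionally that, for $h\ge2$, every algorithm with $n^\varepsilon$ amortized queries has ratio $O(\varepsilon^{1-1/h})$, even if $L\le\varepsilon^{-2h}$ and all updates are announced in advance. For polylogarithmic $L$ and polylogarithmic query cost, the optimal ratio is therefore $\Theta((\log\log n/\log n)^{1-1/h})$.

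## 1 Introduction

Many texts change while they are being summarized. Articles are revised, transcripts are corrected, and discussion threads gain and lose replies. For a large collection, one would like to repair the summary after each change without reading everything again.

For extractive summarization this is well understood. The task is monotone submodular maximization under a budget (Lin and Bilmes, 2010). With a cardinality budget, a ratio close to $1/2$ can be maintained with polylogarithmically many evaluations per update (Lattanzi et al., 2020; Banihashem et al., 2023). Changing data thus costs only a constant factor in quality.

A compressive summary may keep part of a sentence, provided that it keeps the head of every unit it keeps. Sakaue et al. (2018) formulated this task as the *submodular tree knapsack problem* (STKP). They sought a compressive method that is as general, fast and provably good as the extractive greedy algorithm. Their method makes $O(Ln)$ evaluations and has ratio $\frac12(1-e^{-1/\lambda})$, where $\lambda$ is the largest number of leaves in a sentence tree.

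We ask whether compression can keep pace with extraction when the data changes. It cannot, even if every sentence is just a head with dependents. Trees of fixed height admit constant-factor static algorithms, so the obstacle comes from combining dependencies with updates.

### 1.1 Our Contribution

Fix the height $h$. Assume positive integer lengths, value-oracle access to the objective, and obliviously chosen leaf updates. Let $\log\log n/\log n\le\varepsilon\le1$.

1. We give a randomized dynamic algorithm with ratio $\Omega(\varepsilon^{1-1/h})$ and $n^\varepsilon(L\log n)^{O(1)}$ amortized queries (Theorem 1). The ratio does not depend on $\lambda$.
2. For $h\ge2$, we prove that $n^\varepsilon$ amortized queries allow only ratio $O(\varepsilon^{1-1/h})$, already for some $L\le\varepsilon^{-2h}$ (Theorem 2). In particular, no constant ratio is possible with $n^{o(1)}$ amortized queries.
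3. For polylogarithmic $L$, these results determine the whole trade-off up to constant factors in the ratio (Corollary 1). With polylogarithmically many queries, the optimal ratio at height two is $\Theta(\sqrt{\log\log n/\log n})$.

All hidden constants, including those in exponents, may depend on $h$.

### 1.2 Related Work

Static STKP is close to the group and polymatroid Steiner problems on trees. There, recursive greedy algorithms find dense subtrees with a loss proportional to the height (Chekuri et al., 2006; Calinescu and Zelikovsky, 2005). Related problems on general graphs are treated by Ghuge and Nagarajan (2020), Rohwedder (2026), and Hajiaghayi and Yun (2026). All of these algorithms are static.

Dynamic submodular maximization was studied for a cardinality constraint by Lattanzi et al. (2020) and Monemizadeh (2020), and for matroids by Dütting et al. (2023). They obtain constant ratios. The closest lower bound to ours is by Chen and Peng (2022): under a cardinality constraint, beating $1/2$ by a constant needs polynomially many amortized queries. This separates the dynamic ratio from the static ratio $1-1/e$ by a constant factor. Our separation is unbounded. We know of no earlier dynamic algorithm or lower bound specific to STKP.

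We use several known ideas. Our levels combine sample-and-prune (Kumar et al., 2015) with periodic rebuilding (Bentley and Saxe, 1980), as earlier dynamic submodular algorithms do. Our monitors use the reweighting of Clarkson (1995), in a manner similar to congestion balancing (Bernstein et al., 2020). The hard objective builds on the matroids of Balcan and Harvey (2018), in which many nearly disjoint sets have low rank. Hiding a solution from value queries is standard (Svitkina and Fleischer, 2011), and epochs of geometrically decreasing size go back to Fredman and Saks (1989).

### 1.3 Overview of Our Approach

With $n^\varepsilon$ queries per update, we divide the data into $J\approx1/\varepsilon$ levels that are rebuilt at different rates. Each level leaves at each vertex a small *bucket* that represents the data below it. Treating the levels separately would lose a factor $J$, because a good summary can pay for a vertex once and use dependents from every level.

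We let the acceptance threshold of a greedy procedure grow by a factor $q$ with each step down the tree. This loses $q^{h-1}$, but it makes every bucket about $q$ times shorter than its vertex. The buckets at a vertex can then be merged and tested together, and a sampling argument shows that about $J/q$ of these tests suffice to bound the optimum. The two losses balance at $J=q^h$.

The lower bound has the same parameters. It uses $J$ batches of leaves. A summary that shares vertices among batches sees the value of ordinary leaves fall by a factor $q$ at each of $h-1$ depths. A few hidden leaves escape this discount.

## 2 Submodularity

For a set function $g$, write $g(A\mid B)=g(A\cup B)-g(B)$. The function is *monotone* if these marginal values are nonnegative. It is *submodular* if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B$. Our objectives have both properties and satisfy $g(\emptyset)=0$. Hence they are subadditive, and $g(A\mid B)$ is nonincreasing in $B$.

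We write $f\preceq g$ if $g-f$ is monotone, that is, if every marginal value of $f$ is at most the corresponding value of $g$. We identify a vertex with its singleton. Logarithms are binary, and $n\ge4$.

## 3 Problem Statements

A document tree has a dummy root $\mathbf r$ at depth $0$, and its other vertices are textual units of depth at most $h$. Each unit $v$ has an integer length $\ell_v\ge1$. STKP is the problem

$$\text{maximize } g(S)\quad\text{subject to}\quad \sum_{v\in S}\ell_v\le L,\quad S\cup\{\mathbf r\}\text{ is a subtree}.$$

Its optimal value is denoted by OPT. Height one is extractive summarization.

In *dynamic STKP*, the tree starts as $\{\mathbf r\}$. An update attaches a new leaf or deletes a leaf. At most $n$ vertices are present at any time, and the height never exceeds $h$. The objective is one function on all vertices that ever appear. Both it and the updates are fixed before the algorithm makes any random choice. The algorithm knows $h$, $L$ and $n$, and it learns about $g$ only by querying values.

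An algorithm *maintains an $\alpha$-approximation* if it outputs a feasible summary after every update and, for each input and each time, that summary has value at least $\alpha\,\mathrm{OPT}$ with probability at least $2/3$. It uses $U$ *amortized queries* if every sequence of $N$ updates causes at most $UN$ queries in expectation.

Our algorithm queries only sets of present vertices. Our lower bound also permits queries about past and future vertices.

## 4 Proposed Method

Throughout this section, let

$$q=\left\lceil((2h+1)/\varepsilon)^{1/h}\right\rceil,\qquad J=q^h,\qquad K=q^{h-1}.$$

We first reduce dynamic STKP to a threshold task. We then describe a greedy procedure and a data structure built from it.

### 4.1 Problem Reformulation

As in Sakaue et al. (2018), we represent a summary by a set of rooted paths. For a vertex set $I$, let $c(I)$ be the total length of the union of the paths from $\mathbf r$ to $I$.

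The *threshold task* has a parameter $\mu>0$ and concerns trees with $c(v)\le L/2$ for every $v$. A vertex is *active* if $\mu\le g(v)\le\mu L$. A set $I$ is *good* if

$$g(I)\ge\mu L\qquad\text{and}\qquad c(I)\le 2h\,g(I)/\mu.$$

The task is to maintain a list of sets of present active vertices, working only when an active vertex is updated. At each time when

$$\max_v g(v)\le\mu L\qquad\text{and}\qquad \mathrm{OPT}>6K\mu L,\tag{1}$$

the list must contain a good set with probability at least $3/4$.

**Lemma 1.** *Suppose that, for every length limit up to $L$, the threshold task can be solved with $Q\ge1$ amortized queries per active update and with lists of total size at most $Q$. Then an $\Omega(1/K)$-approximation for dynamic STKP can be maintained with $O(Q\log(2L))$ amortized queries.*

The proofs of all lemmas and theorems are in the Appendix.

### 4.2 Greedy Procedure

The procedure acts on *items*. An item $x$ has a vertex $v(x)\ne\mathbf r$, a nonempty set $I_x$ in the subtree of $v(x)$, a weight $w(x)>0$, and the threshold $\theta_x=\mu K\ell_{v(x)}$.

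An item $x$ is *below* $v$ if $v(x)$ is a proper descendant of $v$. Let $w(v)$ be the total weight below $v$. The *branches* of $v$ are its children of positive weight, together with the items $x$ for which $v(x)$ is a child of $v$.

Each vertex has a threshold $\theta_v\in[\mu,\mu KL]$, and $\theta_{\mathbf r}=\mu L$. Set

$$b=\lfloor n^{1/J}\rfloor+1,\qquad B=4hLb,\qquad m=KL,\qquad \Lambda=(mB)^h.$$

**Algorithm 1** Fill$(v,A)$

```
R ← ∅
while g(R | A) < θ_v do
    for each branch u of v do
        if u is an item then
            u succeeds if and only if g(I_u | A ∪ R) ≥ θ_u
        else
            call Fill(u, A ∪ R) to get a set I_u and success or failure
    if the successful branches weigh less than w(v)/B in total then
        return R and failure
    pick a successful branch u with probability proportional to w(u)
    R ← R ∪ I_u
return R and success
```

A call *uses* an item if it picks that item or picks a subcall that uses it.

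Suppose that a call at $\mathbf r$ fails. Call it *final*. Recursively, a failing subcall in the last iteration of a final call is also final. The *bucket* $R_v$ is the set returned by the final call at $v$, or $\emptyset$ if there is none. An item is *settled* if it fails its test in the last iteration of a final call.

If the call at $\mathbf r$ succeeds, let $R_{\mathbf r}$ be its output, let all other buckets be empty, and declare every item settled.

**Lemma 2.** *A call* Fill$(\mathbf r,A)$ *has the following properties.*

*(a) It makes $O(m^h)$ queries per item, and every bucket uses at most $m^h$ items.*

*(b) Suppose that it fails. Let $A_v$ be the union of $A$ and the buckets of the proper ancestors of $v$. Then $g(R_v\mid A_v)<\theta_v$ for every $v$, and $g(I_x\mid A_{v(x)})<\theta_x$ for every settled $x$. The unsettled items weigh at most $h\,w(\mathbf r)/B$ in total.*

*(c) If $x$ is below $v$, then $R_v$ uses $x$ with probability at most $\Lambda w(x)/w(v)$.*

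### 4.3 Dynamic Algorithm

Let

$$M=\lceil3L\log(hn)\rceil,\qquad D=hKL,\qquad P=4J\Lambda(L+1+MD).$$

The data structure has $J$ levels, each with a monitor.

**Levels.** Each level *holds* some active vertices, as defined below. Let $Y_j$ be the set of present active vertices that are not held by levels $1,\dots,j-1$.

To build level $j$, set $X_j=Y_j$. Make each $e\in X_j$ an item with vertex $e$, set $\{e\}$ and weight $1$. Give a vertex $v$ of depth $i\ge1$ the threshold

$$\theta_v=\mu q^{i-1}\ell_v.$$

Call Fill at $\mathbf r$, with the present vertices of $R^1_{\mathbf r}\cup\dots\cup R^{j-1}_{\mathbf r}$ as its second argument. Store the resulting buckets $R_v^j$ and weights $w_j(v)$. If $X_j$ is empty, no call is made and all buckets are empty.

A vertex $v$ *expires* at level $j$ once more than $w_j(v)/P$ of the items of $X_j$ below it have been deleted. Level $j$ holds the vertices of $X_j$ that are settled, are present, and have no expired proper ancestor at that level.

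Level $j$ has a counter, which is reset at each build. The counter increases by $1$ whenever a vertex enters $Y_j$, and by $w_j(v)$ when $v$ expires at level $j$. After each update, find the smallest $j$ whose counter exceeds $|X_j|/(2b)$. If there is one, rebuild levels $j,\dots,J$ in order.

**Monitors.** Building level $j$ also starts a new monitor $j$. For each $v\ne\mathbf r$ with $R_v^j\neq\emptyset$, it has an item with vertex $v$ and set

$$I_v^j=\text{the present vertices of }R_v^1\cup\dots\cup R_v^j.$$

These sets only shrink, and empty items are discarded. An item has weight $2^k|I_v^j|$, where $k$ is its number of *marks*, initially zero. The monitor uses the thresholds $\theta_v=\mu\ell_v$ for vertices $v\ne\mathbf r$ and calls Fill$(\mathbf r,\emptyset)$.

- After a failure, it marks every unsettled item and calls again at once.
- After a success, it keeps the returned set. It calls again when the total weight falls below $1-1/P$ times its value at the last call.
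- After $M$ failures in total, or when no item remains, it *retires*.

The maintained list consists of the present part of $R^1_{\mathbf r}\cup\dots\cup R^J_{\mathbf r}$ and the present parts of the sets kept by unretired monitors.

**Theorem 1.** *Fix $h\ge1$, and let $\log\log n/\log n\le\varepsilon\le1$. For dynamic STKP of height at most $h$, an $\Omega(\varepsilon^{1-1/h})$-approximation can be maintained with $n^\varepsilon(L\log n)^{O(1)}$ amortized queries.*

### 4.4 Relation with Existing Work

For $h=1$, the smallest allowed $\varepsilon$ gives a constant ratio with $(L\log n)^{O(1)}$ queries per update. This agrees qualitatively with the known results for cardinality constraints. For any fixed $h$, a constant $\varepsilon$ gives a constant ratio with polynomially many queries, as in the static theory. The next section shows that the loss between these cases is unavoidable.

## 5 Lower Bound

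Fix $h\ge2$. In this section $q\ge2$ is an integer to be chosen later, and

$$J=q^h,\quad K=q^{h-1},\quad \beta=hJ,\quad d=2\beta J,\quad L=hJd^{h-1}.$$

For $0\le i\le h-1$, let

$$\tau_i=q^id^{h-1-i},\qquad a_i=Jd^{h-1-i}.$$

Take a prime $p\ge hd$ and disjoint sets $Z_1,\dots,Z_{h-1}\subseteq\mathbb F_p$ of size $d$. A *key* is a polynomial over $\mathbb F_p$ of degree at most $h-1$. There are $p^h$ keys.

### 5.1 Objective Functions

We first define functions on an auxiliary *base tree* of height $h-1$. A node of depth $i-1$ has one child for each label in $Z_i\times\mathbb F_p$. A key $\psi$ *covers* the child labelled $(z,y)$ if $\psi(z)=y$. At each nonleaf node, one key covers $d$ children, and two distinct keys cover at most $h-1$ common children. The *subtree of $\psi$* consists of the root and the nodes reached from it through children covered by $\psi$.

Ground elements are assigned to the nodes of depth $h-1$, called *bottom nodes*. Let $S_v$ be the part of a set $S$ assigned within the subtree of $v$.

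Fix a key $\varphi$ and a set $E$ of *special* elements. For each node $v$ and real $s\ge1$, we define a function $f_v^s$ and put $\bar f_v^s=(f_v^1+f_v^s)/2$. At a bottom node,

$$f_v^s(S)=\min\{\tau_{h-1},\ |S_v|+(s-1)|S_v\cap E|\}.$$

Now let $v$ have depth $i\le h-2$. For a set $F$ of keys and a child $u$, let $F_u$ be the set of keys in $F$ that cover $u$. Define

$$x_u^s(F,S)=\begin{cases}\bar f_u^s(S)&F_u=\emptyset,\\ \bar f_u^{sq/2}(S)/q&F_u=\{\varphi\},\\ f_u^1(S)/q&F_u=\{\psi\},\ \psi\ne\varphi,\\ 0&|F_u|\ge2.\end{cases}$$

With sums over the children of $v$, let

$$H_v^s(F,S)=\tau_{i+1}\Big(2\beta|F|-\sum_u\binom{|F_u|}{2}\Big)+\sum_u x_u^s(F,S),$$

$$f_v^s(S)=\min\Big\{\tau_i,\ \min_{|F|\le2J}H_v^s(F,S)\Big\}.$$

Informally, paying for a key discounts the children it covers by a factor $q$. The key $\varphi$ also raises $s$, which largely cancels the discount for special elements.

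When $E=\emptyset$, the function $f_v^s$ depends on neither $s$ nor $\varphi$, and we call it $\pi_v$. At the root, we write $f$ for $f_v^1$ and $\pi$ for $\pi_v$.

**Lemma 3.** *For every node $v$ of depth $i$ and all $1\le s\le s'$:*

*(a) $f_v^s$ is monotone and submodular, vanishes at $\emptyset$, and is at most $\tau_i$;*

*(b) $f_v^s(S)$ is concave and nondecreasing in $s$;*

*(c) $f_v^{s'}\preceq(s'/s)f_v^s$.*

**Lemma 4.** *(a) If $E$ has one element in each bottom node of the subtree of $\varphi$, then $f(E)\ge8^{1-h}d^{h-1}$.*

*(b) Fix a key $\psi$ and a set $S$. Among the nodes with $S_v\ne\emptyset$, let $\mathrm{In}$ be those in the subtree of $\psi$, and let $\mathrm{Out}$ be those outside it whose parent is in it. Then*

$$K\pi(S)\le|S|+\frac1J\sum_{v\in\mathrm{In}}a_{\mathrm{depth}(v)}+\sum_{v\in\mathrm{Out}}a_{\mathrm{depth}(v)}.$$

**Lemma 5.** *We have $f\ge\pi$. For every $S$, there is a set $\Pi(S)$ of at most $hJK\pi(S)$ pairs, each consisting of an element of $S$ and a key, with the following properties. It depends on neither $\varphi$ nor $E$, and $f(S)=\pi(S)$ unless $(e,\varphi)\in\Pi(S)$ for some $e\in E$.*

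### 5.2 Update Sequence

First insert a *skeleton* of height $h-1$. A vertex of depth $i-1$ has one child of length $a_i$ for each label $(z,y_1,\dots,y_J)\in Z_i\times\mathbb F_p^J$. A skeleton vertex *agrees* with keys $(\varphi_1,\dots,\varphi_j)$ if every label on its root path satisfies $y_k=\varphi_k(z)$ for all $k\le j$.

For each $1\le j\le J$ and each tuple $(\varphi_1,\dots,\varphi_{j-1})$, there is a *batch* of rank $j$. It has $p^{J-j+1}$ new leaves of length $1$ under each skeleton vertex of depth $h-1$ that agrees with the tuple.

To process a batch, insert its leaves. If $j<J$, process in turn the $p^h$ batches whose tuples extend its tuple by one key. Then delete its leaves. The update sequence processes the unique batch of rank $1$.

A batch of rank $j$ has $d^{h-1}p^{h(J-j+1)}$ leaves, so each rank has $d^{h-1}p^{hJ}$ leaves in total. The skeleton is no larger than this. Hence the number of updates satisfies

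$$N\le3Lp^{hJ}.\tag{2}$$

For each rank $j$, replacing every label by $(z,y_j)$ maps the skeleton to the base tree. This assigns the leaves of a batch $\mathcal B$ of rank $j$ to bottom nodes, and so defines a function $\pi_{\mathcal B}$. The *reference objective* is

$$g_0(S)=K\min\Big\{L,\ \sum_{\mathcal B}\pi_{\mathcal B}(S\cap\mathcal B)\Big\}.$$

To plant a solution, choose independent uniform keys $\varphi_1,\dots,\varphi_J$ and independent uniform indices $k_j\in\{1,\dots,p^{J-j+1}\}$. Let $\mathcal B_j$ be the batch of $(\varphi_1,\dots,\varphi_{j-1})$. Let $E_j$ contain the $k_j$-th leaf of $\mathcal B_j$ under each vertex of depth $h-1$ that agrees with all $J$ keys.

The *planted objective* $g$ is obtained from $g_0$ by replacing each $\pi_{\mathcal B_j}$ with the function $f$ for the key $\varphi_j$ and the special set $E_j$. By Lemma 3, both $g_0$ and $g$ are monotone and submodular.

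**Theorem 2.** *Fix $h\ge2$. For all sufficiently large $n$ and all $\log\log n/\log n\le\varepsilon\le1$, there is an $L\le\varepsilon^{-2h}$ with the following property. Every randomized algorithm that maintains an $\alpha$-approximation for dynamic STKP of height $h$ and limit $L$, with $n^\varepsilon$ amortized queries, has $\alpha=O(\varepsilon^{1-1/h})$. This holds even if it knows all updates in advance and has unlimited computation.*

**Corollary 1.** *Fix $h\ge2$ and a sufficiently large constant $C$, and consider instances of height at most $h$ with $L\le\log^{2h}n$. For $\log\log n/\log n\le\varepsilon\le1$, the best ratio maintainable with $n^\varepsilon\log^Cn$ amortized queries is $\Theta(\varepsilon^{1-1/h})$. The constants depend only on $h$ and $C$.*

*Proof.* Theorem 1 gives the algorithm. For the converse, note that $n^\varepsilon\log^Cn\le n^{(C+1)\varepsilon}$. If $(C+1)\varepsilon\le1$, apply Theorem 2. Otherwise $\varepsilon=\Omega(1)$, and the bound is trivial. □

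## 6 Conclusion and Discussion

For trees of fixed height and summaries of polylogarithmic length, we determined the optimal dynamic ratio as a function of the query budget, up to constant factors. One layer of dependencies already rules out a constant ratio at subpolynomial update cost, and each further layer changes the exponent.

These are worst-case query bounds, and we report no experiments. The hard instances have very wide subtrees that are edited internally. They resemble long discussion threads more than ordinary sentences, and they say nothing about updates that only add or remove whole short sentences.

The polynomial factor in Theorem 1 is large, and its degree grows with $h$. We leave open whether the dependence on $L$ can be made polylogarithmic, and what the optimal trade-off is for unbounded height.

## Appendix A: Proofs for the Algorithm

### A.1 Proof of Lemma 1

**Regions.** Ignore vertices with $c(v)>L$. Declare $\mathbf r$ a *hub*, and give each hub $a$ the limit $L_a=L-c(a)$. Let $a$ be the nearest hub among the proper ancestors of a vertex $v$. If $\ell_v>L_a/(2h)$, then $v$ is a hub. Otherwise $v$ belongs to the *region* of $a$.

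A region, rooted at $a$ and given the limit $L_a$, has height at most $h$ and paths of length at most $L_a/2$. Adding the path to $a$ turns any solution in it into a feasible summary.

Let $O$ be an optimal summary. For each hub $a$, fewer than $2h$ hubs of $O$ have $a$ as their nearest hub ancestor. Thus $O\cup\{\mathbf r\}$ has at most $2(2h)^h$ hubs. By subadditivity, either a single vertex or the part of $O$ in one region has value $\Omega(\mathrm{OPT})$. That part is feasible in its region.

**Candidates.** Run the threshold task in every region for every integer power $\mu$ of two, creating a copy only when it first has an active vertex. One query at insertion determines the $O(\log(2L))$ copies in which a vertex is active.

The path to each present vertex $v$ is a candidate, with recorded value $g(v)$. After a copy is updated, split each listed set into feasible groups as described next, and query each group. The rooted closure of each group is a candidate, with the value of the group recorded. Output the current candidate of largest recorded value, or $\emptyset$ if there is none.

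**Splitting.** Work within one region, and write $L$ and $c$ for its limit and cost. Order a listed set $I$ by depth-first preorder, and cut it greedily into maximal consecutive groups of cost at most $L$.

The marginal costs of the vertices, each given its predecessor, sum to at most $c(I)$. The first vertex of a group costs at most $L/2$. So for each group but the last, its other vertices and the first vertex of the next group account for more than $L/2$ of this sum. There are therefore at most $1+2c(I)/L$ groups.

If $I$ is good, this number is at most $(1+4h)g(I)/(\mu L)$. Some group then has value at least $\mu L/(1+4h)$.

**Ratio.** In a region with optimum $V>0$, choose $\mu$ with $6K\mu L<V\le12K\mu L$. Either some vertex has value above $\mu L$, or (1) holds in the region. In both cases, with probability at least $3/4$, some candidate has recorded value $\Omega(V/K)$. □

### A.2 Proof of Lemma 2

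(a) Every pick increases $g(R\mid A)$ by at least $\mu$, so a call has at most $m$ iterations. A vertex of depth $i\le h-1$ therefore receives at most $m^i$ calls. Each iteration makes $O(1)$ queries per branch, and there are at most $h$ vertices of positive weight per item. Both claims follow.

(b) The last iteration of a failing call leaves $R$ unchanged. Hence the final call at $v$ has second argument $A_v$, and the two inequalities are the tests that failed. The first inequality is trivial if $v$ has no final call.

Every unsettled item is, or is below, a successful branch in the last iteration of some final call. At $v$, these branches weigh less than $w(v)/B$. Summing over the $h$ possible depths gives the bound.

(c) Let $\delta=\mathrm{depth}(v(x))-\mathrm{depth}(v)$. We show by induction that one call at $v$ uses $x$ with probability at most $(mB)^\delta w(x)/w(v)$, whatever its second argument.

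Let $u$ be the branch leading to $x$. In one iteration, $u$ offers $x$ with probability at most $(mB)^{\delta-1}w(x)/w(u)$. This bound equals $1$ when $u=x$. Given all outcomes of the subcalls, $u$ is picked with probability at most $Bw(u)/w(v)$. Summing over $m$ iterations proves the claim. A union bound over the at most $m^{\mathrm{depth}(v)}$ calls at $v$ gives (c). □

### A.3 Proof of Theorem 1

By Lemma 1 and $K=O(\varepsilon^{-(1-1/h)})$, it suffices to analyze the threshold task.

**Step 1: every present active vertex is held.** A vertex of $Y_{j+1}$ is unsettled at level $j$, lies below a vertex that expired at level $j$, or entered $Y_j$ after the last build. Whenever the counter of level $j$ is within its limit, Lemma 2(b) gives

$$|Y_{j+1}|\le\Big(\frac hB+\frac1{2b}\Big)|X_j|\le\frac{|X_j|}b.$$

Thus $|X_{j+1}|\le|X_j|/b$. After each update, $|Y_{J+1}|\le n/b^J<1$. Also, the root is not expired at any level after an update, since its expiry forces a rebuild.

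**Step 2: costs.** Consider a call at $v$ in which every picked set satisfies $c(I_u\mid v)\le\gamma\,g(I_u\mid A\cup R)$. Summing over the picks gives $c(R\mid v)\le\gamma\,g(R\mid A)$. If $v\ne\mathbf r$ and the call succeeds, then

$$c(R\mid\mathrm{parent}(v))\le(\gamma+\ell_v/\theta_v)\,g(R\mid A).$$

In a level, a successful item costs at most $1/(\mu K)$ per unit of marginal value. Induction from the bottom shows that a call at depth $i$ satisfies

$$c(R\mid v)\le\frac{h-i}{\mu q^i}\,g(R\mid A).\tag{3}$$

For $v\ne\mathbf r$, Lemma 2(b) now gives $c(R_v^j\mid v)\le h\ell_v/q$. Therefore

$$|I_v^j|\le c(I_v^j\mid v)\le hK\ell_v\le D.$$

A successful monitor item, with its vertex $v$ included, thus costs at most $(h+1)/\mu$ per unit of marginal value. Each non-root ancestor adds $1/\mu$. So every set returned by a successful monitor call at $\mathbf r$ is good.

**Step 3: deletions rarely matter.** Fix a time $t$ at which (1) holds, and an optimal summary $O$. Note that $|O|\le L$. Let $\mathcal E$ be the event that both of the following hold at time $t$.

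- For every $j$ and every $v\in O\cup\{\mathbf r\}$ not expired at level $j$, all of $R_v^j$ is present.
- The set kept by each unretired monitor is entirely present.

The counter of level $j$ does not depend on that level's own random choices. So, given the choices of the earlier levels, the time and input of its last build are fixed, as is the set of expired vertices. If $v$ is not expired, the deleted items below it weigh at most $w_j(v)/P$. By Lemma 2(c), $R_v^j$ contains one of them with probability at most $\Lambda/P$.

Next fix the random choices of all levels, and consider one current monitor. Call one of its calls at $\mathbf r$ *relevant* if it is made by time $t$ and, were it to succeed, its output would still be kept at time $t$. Relevance is determined before the call. Every relevant call but the last must fail, so there are at most $M$ of them.

Let $W$ be the total weight at a relevant call. With the marks of that moment, deletions up to time $t$ remove weight at most $W/P$. An item that loses a vertex loses at least a $1/D$ fraction of its weight. Such items therefore weigh at most $DW/P$ at the call, which uses one of them with probability at most $\Lambda D/P$.

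Altogether, $\mathcal E$ fails with probability at most $J\Lambda(L+1+MD)/P=1/4$.

**Step 4: on $\mathcal E$, the list contains a good set.** Let $A=\bigcup_jR^j_{\mathbf r}$. All of $A$ is present, so each level was built with the full union of the earlier root buckets. Summing (3) gives $c(A)\le h\,g(A)/\mu$.

If $g(A)\ge\mu L$, then $A$ is good. If some monitor is unretired, its set is good. Suppose, for a contradiction, that neither holds. Then the call of every nonempty level failed, so Lemma 2(b) applies to it.

*Certificates from the monitors.* A monitor starts with total weight at most $hn$. Each failure multiplies the weight by at most $1+h/B\le2^{1/(2L)}$. An item that is nonempty at time $t$ therefore has at most

$$\log(hn)+\frac{M}{2L}<\frac ML$$

marks. If monitor $j$ has such an item, it retired after $M$ failures. One of these failures then settled all items $I_v^j$ with $v\in O$ that are nonempty at time $t$.

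Let $C_j$ be the union of the buckets of that call over $O\cup\{\mathbf r\}$. If the monitor has no nonempty item, let $C_j=\emptyset$. Applying Lemma 2(b) from the root downward gives

$$g(C_j)\le2\mu L,\qquad g(I_v^j\mid C_j)\le\mu K\ell_v\quad(v\in O,\ R_v^j\ne\emptyset).\tag{4}$$

The second bound holds for the current sets because they have only shrunk. The sets $C_j$ may contain deleted vertices, which is harmless since they are used only in the analysis.

*Sampling the levels.* For $v\in O$, let $\mathcal J_v$ be the set of levels $j$ at which $R_v^j\ne\emptyset$ and neither $v$ nor any ancestor of $v$ has expired. Put

$$G_v=\bigcup_{j\in\mathcal J_v}R_v^j,\qquad G=\bigcup_{v\in O}G_v.$$

On $\mathcal E$, all of $G$ is present.

An inactive $e\in O$ has $g(e)<\mu$ by (1). An active $e\in O$ is held by some level, and the set against which it was settled lies in $A\cup G$. In both cases $g(e\mid A\cup G)\le\mu K\ell_e$. Hence

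$$g(O\mid A\cup G)\le\mu KL.\tag{5}$$

Select each level independently with probability $1/q$, and let $C$ be the union of $C_j$ over the selected levels. By (4),

$$\mathbb E\,g(C)\le2\mu LJ/q=2\mu KL.$$

For $v\in O$, let $j^*$ be the last selected level in $\mathcal J_v$, and let $N_v$ count the levels of $\mathcal J_v$ after it. If none is selected, let $N_v=|\mathcal J_v|$. Then $\mathbb EN_v\le\sum_{k\ge1}(1-1/q)^k<q$.

The buckets of $G_v$ up to level $j^*$ lie in $I_v^{j^*}$. Together they add at most $\mu K\ell_v$ to $C$, by (4). By Lemma 2(b), each later bucket adds at most $\mu(K/q)\ell_v$ to the union of $A$ and the sets $G_a$ of the non-root proper ancestors $a$ of $v$. Here we used that a vertex with a nonempty bucket has depth at most $h-1$.

Adding the sets $G_v$ from the root downward, we get

$$\mathbb E\,g(G\mid A\cup C)\le\sum_{v\in O}\mu K\ell_v\Big(1+\frac{\mathbb EN_v}{q}\Big)\le2\mu KL.$$

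Together with (5), this yields

$$g(O)\le g(A)+\mathbb E\,g(C)+\mathbb E\,g(G\mid A\cup C)+\mu KL<6\mu KL,$$

which contradicts (1).

**Step 5: queries.** Charge the weight $w_j(v)$ of an expiry to the more than $w_j(v)/P$ deletions that caused it. Each deletion pays at most $hP$ per level. Between builds of level $j$, a vertex enters $Y_j$ only by insertion or through an expiry at an earlier level. So all counters together increase by $O(J^2P)$ per update, amortized.

When level $j$ triggers a rebuild, $|Y_j|$ is at most $2b+1$ times its counter. The rebuilt levels have at most $2|Y_j|$ items in total. Thus $O(J^2Pb)$ items are built per update, amortized.

Monitor $j$ has at most $h|X_j|$ items. Its weight starts at most $hn$, grows by a total factor of at most $2^{M/(2L)}$, and is at least $1$ at every call. After each success, the weight falls by a factor $1-1/P$ before the next call. The monitor therefore makes $M+O(P\log n)=O(P\log n)$ calls.

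By Lemma 2(a), the amortized number of queries is

$$O(J^2P^2b\,m^h\log n)=(LJ\log n)^{O(1)}b^{2h+1}.$$

The list has total size at most $2Jm^hD$, which is within the same bound. Finally, $J=O(\log n)$ and $b^{2h+1}\le(2n^{1/J})^{2h+1}=O(n^\varepsilon)$. □

## Appendix B: Proofs for the Lower Bound

Two keys cover at most $h-1$ common children. So for $|F|\le2J$,

$$\sum_u\binom{|F_u|}2\le(h-1)\binom{|F|}2\le\beta|F|.$$

The first term of $H_v^s(F,S)$ is therefore at least $\tau_{i+1}\beta|F|$. Since $\tau_i=d\tau_{i+1}/q$, for these $F$ we have

$$H_v^s(F,S)<\tau_i\ \Longrightarrow\ |F|<2J/q\le J.\tag{6}$$

### B.1 Proof of Lemma 3

We use induction from the bottom. To include bottom nodes in the argument, allow only $F=\emptyset$ there and set $H_v^s(\emptyset,S)=|S_v|+(s-1)|S_v\cap E|$. The statements about children below are then vacuous.

Properties (a)–(c) for a child's $f_u^s$ pass to $\bar f_u^s$. They give

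$$\bar f_u^{sq/2}/q\preceq\bar f_u^s,\qquad f_u^1/q\preceq f_u^1/2\preceq\bar f_u^s.$$

Thus each $x_u^s(F,\cdot)$ is monotone and submodular with values in $[0,\tau_{i+1}]$, and

$$F_u\subseteq F'_u\ \Longrightarrow\ x_u^s(F',\cdot)\preceq x_u^s(F,\cdot).\tag{7}$$

(a) We first show that

$$H_v^s(F\cup F',S\cup S')+H_v^s(F\cap F',S\cap S')\le H_v^s(F,S)+H_v^s(F',S').\tag{8}$$

The term $2\beta|F|$ is modular, so consider one child $u$. Its binomial term contributes a slack of $\tau_{i+1}|F_u\setminus F_u'|\,|F'_u\setminus F_u|$ to (8).

If $F_u\subseteq F'_u$, submodularity and (7) give

$$x_u^s(F',S\cup S')-x_u^s(F',S')\le x_u^s(F,S)-x_u^s(F,S\cap S'),$$

as required. The reverse inclusion is symmetric. If $F_u$ and $F'_u$ are incomparable, the term for $F\cup F'$ is zero. The term for $F\cap F'$ is at most $\tau_{i+1}$, which the slack absorbs. This proves (8).

The function $f_v^s$ is monotone, at most $\tau_i$, and zero at $\emptyset$. If $f_v^s(S)$ or $f_v^s(S')$ equals $\tau_i$, the submodular inequality follows from monotonicity. Otherwise take minimizers $F$ and $F'$ for $S$ and $S'$. By (6), $|F\cup F'|\le2J$, so (8) gives the inequality.

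(b) Sums, minima and positive rescalings of the argument preserve the property of being concave and nondecreasing.

(c) We claim that $H_v^{s'}(F,S)-H_v^s(F,S)$ is nonincreasing in $F$. A child contributes $\bar f_u^{s'}(S)-\bar f_u^s(S)$ when $F_u=\emptyset$. When $F_u=\{\varphi\}$, its contribution is nonnegative, and concavity gives

$$\frac{\bar f_u^{s'q/2}(S)-\bar f_u^{sq/2}(S)}q\le\frac{\bar f_u^{s'}(S)-\bar f_u^s(S)}2.$$

In all other cases it contributes zero. This proves the claim.

Fix $S$ and $e\notin S$. For $t\in[0,1]$, put

$$\Phi_t^s(F)=(1-t)H_v^s(F,S)+tH_v^s(F,S\cup\{e\}),\qquad \gamma^s(t)=\min\Big\{\tau_i,\min_{|F|\le2J}\Phi^s_t(F)\Big\}.$$

The function $\gamma^s$ is continuous, piecewise linear and nondecreasing, and $\gamma^s(1)-\gamma^s(0)=f_v^s(e\mid S)$. It suffices to show that the slope of $\gamma^{s'}$ is at most $s'/s$ times that of $\gamma^s$ at every interior $t$ where both are differentiable.

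If $\gamma^{s'}(t)=\tau_i$, its slope is zero. Otherwise $\gamma^s(t)\le\gamma^{s'}(t)<\tau_i$. Let $F$ and $F'$ minimize $\Phi_t^s$ and $\Phi_t^{s'}$. By (6), each has fewer than $J$ keys. The claim, followed by (8) with $S'=S$ at both endpoints, gives

$$\Phi_t^{s'}(F\cup F')-\Phi_t^{s'}(F')\le\Phi_t^s(F\cup F')-\Phi_t^s(F')\le\Phi_t^s(F)-\Phi_t^s(F\cap F')\le0.$$

So $F\cup F'$ also minimizes $\Phi_t^{s'}$. At a point of differentiability, a minimum of lines has the slope of every line attaining it. The two slopes are therefore the marginal values of $e$ at $S$ in $H_v^{s'}(F\cup F',\cdot)$ and in $H_v^s(F,\cdot)$. By (7) and the induction hypothesis,

$$H_v^{s'}(F\cup F',\cdot)\preceq H_v^{s'}(F,\cdot)\preceq(s'/s)H_v^s(F,\cdot).$$

At a bottom node, this is immediate from the definition. □

### B.2 Proof of Lemma 4

(a) Let $\alpha_i=2^{-(h-1)}4^{-(h-1-i)}$. We show that $f_v^s(E)\ge\alpha_i\tau_i$ when $v$ has depth $i$, lies in the subtree of $\varphi$, and $s=(q/2)^i$. At a bottom node, the value is $(q/2)^{h-1}=\alpha_{h-1}\tau_{h-1}$.

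At a higher node, fix $F$ with $|F|\le2J$. Of the $d$ children covered by $\varphi$, at most $2J(h-1)\le d/2$ are covered by another key of $F$. By (7), each remaining child satisfies

$$x_u^s(F,E)\ge\frac{\bar f_u^{sq/2}(E)}q\ge\frac{\alpha_{i+1}\tau_{i+1}}{2q}.$$

Hence $H_v^s(F,E)\ge\alpha_{i+1}\tau_i/4=\alpha_i\tau_i$. At the root, $\alpha_0\tau_0=8^{1-h}d^{h-1}$.

(b) At a node $v\in\mathrm{In}$ of depth $i\le h-2$, the choice $F=\{\psi\}$ gives

$$\pi_v(S)\le2\beta\tau_{i+1}+\frac1q\sum_{u\text{ covered}}\pi_u(S)+\sum_{u\text{ not covered}}\pi_u(S).$$

Expand this inequality from the root. Use $\pi_v(S)\le|S_v|$ at bottom nodes of In, and $\pi_v(S)\le\tau_i$ at depth-$i$ nodes of Out. After multiplication by $K$, the contributions are as follows.

- Each element contributes at most $K/q^{h-1}=1$.
- A node of In at depth $i\le h-2$ contributes $2\beta K\tau_{i+1}/q^i=a_i/J$.
- A node of Out at depth $i$ contributes at most $K\tau_i/q^{i-1}=a_i$. □

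### B.3 Proof of Lemma 5

Induction on the definitions gives $f_v^s\ge\pi_v$.

Fix $S$. Call a node $v$ of depth $i$ *open* if $\pi_v(S)<\tau_i$. At each open non-bottom node, fix a minimizer $F(v)$ in the definition of $\pi_v(S)$. By (6), it has fewer than $J$ keys.

An element $e\in S_v$ is *visible from $v$* if two conditions hold on the path from $v$ to its bottom node. Every node of the path is open, and every step from a node $a$ goes to a child covered by at most one key of $F(a)$.

By induction, $\pi_v(S)$ is at least $q^{-(h-1-i)}$ times the number of elements visible from $v$. So at most $K\pi(S)$ elements are visible from the root. Let $\Pi(S)$ pair each of them with every key in the sets $F(a)$ along its path. This set has the stated size and does not depend on $\varphi$ or $E$.

We prove two statements by induction from the bottom.

1. If no special element is visible from $v$, then $f_v^s(S)=\pi_v(S)$ for all $s$.
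2. If no special element visible from $v$ has $\varphi\in F(a)$ at a node $a$ of its path from $v$, then $f_v^1(S)=\pi_v(S)$.

Both hold when $v$ is not open, since both functions are capped at $\tau_i$. Both are immediate at an open bottom node. At any other open node, it suffices to show that $H_v^s(F(v),S)$ has the same value as for $E=\emptyset$. Children covered at least twice contribute zero.

For statement 1, apply statement 1 to the other children. For statement 2, suppose first that $\varphi\in F(v)$. Then no special element is visible from $v$, and statement 1 applies. If $\varphi\notin F(v)$, each other child contributes $f_u^1(S)$ or $f_u^1(S)/q$, and statement 2 applies to it.

Statement 2 at the root proves the lemma. □

### B.4 Proof of Theorem 2

**Parameters.** Let $U=n^\varepsilon$, so that $1/\varepsilon\le\log n\le U$. For a small constant $\eta=\eta(h)>0$, put $q=\lfloor(\eta/\varepsilon)^{1/h}\rfloor$. If $q<2$, then $\varepsilon=\Omega(1)$ and the theorem is trivial with $L=1$.

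Otherwise use the construction of Section 5. For small $\eta$, we have $L=O(J^{2h-1})\le\varepsilon^{-2h}\le U^{2h}$. Choose a prime $p$ between $20UL^3$ and $40UL^3$. Then $p\ge hd$. By (2), $N=U^{O(J)}=n^{O(\eta)}<n$ when $\eta$ is small enough, so the instance has at most $n$ vertices.

The *checkpoint* is the time just after all of $\mathcal B_J$ has been inserted. The present vertices are then the skeleton and $\mathcal B_1,\dots,\mathcal B_J$.

**The planted optimum is large.** Take $E_1\cup\dots\cup E_J$ together with the skeleton vertices that agree with all $J$ keys. At each of the $h$ depths, these vertices have total length $Jd^{h-1}$. They therefore form a feasible summary at the checkpoint. By Lemma 4(a),

$$\mathrm{OPT}\ge K\cdot J\cdot8^{1-h}d^{h-1}=\frac{KL}{h\,8^{h-1}}.\tag{9}$$

**Summaries without special leaves are poor.** Let $S$ be feasible at the checkpoint and disjoint from every $E_j$. By Lemma 5, $g(S)=g_0(S)$.

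Apply Lemma 4(b) to each $S\cap\mathcal B_j$ with the key $\varphi_j$. Every base node in In or Out is the image of a skeleton vertex of $S\cup\{\mathbf r\}$ that has a leaf of $\mathcal B_j$ below it. Charge the node to one such vertex.

A vertex of depth $i$ is charged at most $a_i/J$ per batch for In. Suppose that it is charged for Out in batch $\mathcal B_j$. Then it agrees with $(\varphi_1,\dots,\varphi_{j-1})$, and its own label has $y_j\ne\varphi_j(z)$. This happens for at most one $j$, and never at the root. Hence

$$g(S)\le a_0+2\sum_{v\in S}\ell_v\le3L.\tag{10}$$

**The special leaves stay hidden.** Run the algorithm on $g_0$ for the whole update sequence. This run is independent of the planted keys and indices.

Call a pair $(e,\psi)$ a *hit* if $e\in E_j$ and $\psi=\varphi_j$ for some $j$. For a fixed leaf $e$ in a batch of rank $j$, a hit prescribes $\varphi_1,\dots,\varphi_j$ and $k_j$. It also prescribes the values of each later key at $h-1$ distinct points. Its probability is thus at most

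$$p^{-hj}\cdot p^{-(J-j+1)}\cdot p^{-(h-1)(J-j)}=p^{-hJ-1}.$$

Consider a query $S$. If $g_0(S)=KL$, then $g(S)=KL$, because $g\ge g_0$. Otherwise the sets $\Pi(S\cap\mathcal B)$, over all batches, contain at most $hJKL\le L^2$ pairs. By Lemma 5, $g(S)=g_0(S)$ unless one of them is a hit.

The run makes at most $UN$ queries in expectation. By (2), the probability that any of them distinguishes $g$ from $g_0$ is at most

$$UN\cdot L^2\cdot p^{-hJ-1}\le\frac{3UL^3}{p}\le\frac3{20}.$$

Given the run and the keys, the output at the checkpoint is fixed and has at most $L$ leaves. Each is special with probability at most $1/p$ over the indices $k_j$. So this output contains a special leaf with probability at most $L/p\le1/20$.

Now run the algorithm on $g$ with the same random choices. With probability at least $4/5$, it produces the same output at the checkpoint, and (10) holds for that output. By averaging, some fixed choice of keys and indices has this property over the algorithm's randomness alone.

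For that input and that time, the output also has value at least $\alpha\,\mathrm{OPT}$ with probability at least $2/3$. The two events intersect, so (9) gives

$$\alpha\le\frac{3h\,8^{h-1}}{K}=O(\varepsilon^{1-1/h}).\qquad\square$$
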